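# Learning Costs Little More Than Verifying: Reinforcement Learning with an Arbitrary Convex Model Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge in reinforcement learning often takes the form of a set of models that contains the true one. We determine how many samples remain necessary, for every convex model set. The agent may sample any state-action pair and must return a near-optimal policy together with value bounds at all states. The governing quantity is the *verification cost*: the number of samples needed to check the Bellman equation when the true model has been guessed correctly. Every algorithm must pay this cost. We give an algorithm that pays no more than its worst case over the set, up to logarithmic factors and a polynomial in the effective horizon, which enters both the sample count and the accuracy. No dimension or covering number of the model set appears, and the algorithm solves only polynomially many convex programs. We evaluate the cost for bounded-parameter MDPs and extend the result to continuous state and action spaces. Examples show that convexity, the requirement of values at all states, and a horizon factor in the accuracy are each necessary.

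## I. INTRODUCTION

Reinforcement learning (RL) rarely starts from nothing. Some transitions are known to be impossible, others have probabilities in known intervals, and many depend on a few shared physical parameters. Van Hulst, Heemels and Antunes [1] collect such knowledge in a model set, compute optimistic and pessimistic Q-functions over it, and let these bounds steer exploration. Their algorithm, BUMEX, uses bounded-parameter Markov decision processes (BMDPs) [2] and learns faster than standard methods in simulations. They leave open its sample complexity and the extension to infinite state-action spaces.

Behind these questions lies a more basic one: given a model set, how many samples does the best method need? We answer it for all convex model sets, when the agent chooses its exploring starts. Let $H$ be the effective horizon, and let $N(\eta)$ be the worst-case cost of verifying the Bellman equation to tolerance $\eta$. We prove that the optimal number of samples $n^*(\varepsilon)$ for closing the value bounds to width $\varepsilon$ satisfies

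$$
\tfrac1{200}\,N(4\varepsilon)\;\le\; n^*(\varepsilon)\;\le\;\tilde O(H^3)\,\max\Big\{1,\,N\Big(\frac{\varepsilon}{16H^2}\Big)\Big\}.
$$

The numbers of states and actions enter $\tilde O$ through one logarithm.

Two obstacles are specific to MDPs. First, the value function is nonlinear in the model, and for the value of a *single* state, learning can be far more expensive than verification (Section V). Second, sampled value iteration does not give the result. Its iterates need not be value functions of models in the set, so the verification cost does not control the cost of their backups. Our algorithm uses only value functions of models in the set, and shrinks the set in such a way that the bounds contract.

The work touches three lines of research, which we review briefly.

In RL with a generative model, the rate without prior knowledge is known [3], and there are results for particular structures such as linear models [5], [6]. Closest to our question, Feng, Yin and Yang [4] treat a total-variation ball around a nominal model. Their bounds have the sharp horizon dependence, and they match when the nominal action gaps are large. Instance-specific lower bounds [7], [8], which go back to Chernoff [9], have the same form as our verification cost, but the accompanying guarantees are asymptotic. Our result covers all convex sets at every accuracy, with a weaker dependence on the horizon.

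The decision-estimation coefficient [10] gives upper and lower bounds for general model classes. These differ by a measure of the size of the model class, the decision space [11], or the value class [12]. When a policy must be good at every state, each of these measures can be proportional to the number of states, even for a BMDP. For convex sets of MDPs, we make this dependence logarithmic.

For linear functionals over convex sets, two-point lower bounds are tight [13], and a logarithmically tight analogue was recently obtained for offline bandits [14]. Our theorem is of this type for the solution of the Bellman equation under adaptive sampling. Its tests are constructed by convex duality as in [15]. Its sampling rule uses the idea of defensive forecasting [16], [17] and is related to exploration by optimization [18].

The main contributions are the following.

- We characterize the sample complexity for every convex model set, and give an algorithm that needs no knowledge of $N$ (Theorem 8).
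- We evaluate the verification cost for BMDPs, bound it for shared parameters, and extend the theorem to continuous spaces (Propositions 9 and 10, Theorem 11).
- We show that the main restrictions cannot be dropped (Propositions 12 and 13).

Section II formulates the problem. Section III develops the method and proves the main theorem. Section IV treats specific model sets, Section V gives the examples, and Section VI concludes.

## II. PROBLEM FORMULATION

We consider discounted MDPs with the following ingredients.

- **States and actions.** $\mathcal X$ and $\mathcal U$ are finite, and $z=(x,u)$ ranges over $\mathcal Z=\mathcal X\times\mathcal U$.
- **Outcomes.** Sampling $z$ returns an outcome $y$ in a finite set $\mathcal Y$. Known maps give the next state $x'(y)$ and the reward $g(z,y)\in[0,1]$. Known rewards correspond to $\mathcal Y=\mathcal X$, and unknown Bernoulli rewards to $\mathcal Y=\mathcal X\times\{0,1\}$.
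- **Model.** A model is a family $M=(M_z)_{z\in\mathcal Z}$ of distributions on $\mathcal Y$.
- **Discount factor.** $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

For $V:\mathcal X\to\mathbb R$ and a randomized stationary policy $\pi$, define

$$
\mathcal Q_MV(z)=\sum_y M_z(y)\big[g(z,y)+\gamma V(x'(y))\big],
$$

$$
\mathcal T_MV(x)=\max_u\mathcal Q_MV(x,u),\qquad \mathcal T_M^\pi V(x)=\sum_u\pi(u|x)\,\mathcal Q_MV(x,u).
$$

The fixed points of $\mathcal T_M$ and $\mathcal T^\pi_M$ are the optimal value $V_M$ and the policy value $V_M^\pi$. We write $\|\cdot\|$ for the supremum norm.

**Assumption 1.** The agent knows a compact convex set $\hat{\mathcal M}$ of models that contains the true model $M^*$. At each step it chooses any $z\in\mathcal Z$ and observes a fresh outcome $y\sim M^*_z$.

The set may couple different state-action pairs arbitrarily. An algorithm is *$(\varepsilon,\delta)$-correct* if, for every $M^*\in\hat{\mathcal M}$, with probability at least $1-\delta$ it returns $\underline V,\overline V,\hat\pi$ such that

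$$
\underline V\le V^{\hat\pi}_{M^*}\le V_{M^*}\le\overline V\le\underline V+\varepsilon. \tag{1}
$$

Throughout, $0<\varepsilon<H$ and $0<\delta\le1/4$. The problem is to determine $n^*(\varepsilon,\delta)$, the smallest worst-case number of samples of such an algorithm.

## III. PROPOSED METHOD

We first define the value bounds and the verification cost. We then describe how to explore, and how to shrink the model set with the observed data.

### A. General Framework

For a nonempty compact convex set $\mathcal C\subseteq\hat{\mathcal M}$, let

$$
\underline{\mathcal T}_{\mathcal C}V(x)=\min_{M\in\mathcal C}\mathcal T_MV(x),\qquad
\overline{\mathcal T}_{\mathcal C}V(x)=\max_{M\in\mathcal C}\mathcal T_MV(x).
$$

These are versions of the pessimistic and optimistic operators of [1], with the minimum over models taken outside the maximum over actions.

Each operator $\mathcal T$ introduced so far is monotone and satisfies $\mathcal T(V+a)=\mathcal TV+\gamma a$ for constants $a$. It is therefore a $\gamma$-contraction, and its fixed point $V^\circ$ obeys

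$$
\mathcal TW\le W+a\ \Longrightarrow\ V^\circ\le W+Ha, \tag{2}
$$

as does the statement with both inequalities reversed. Denote the fixed points of $\underline{\mathcal T}_{\mathcal C}$ and $\overline{\mathcal T}_{\mathcal C}$ by $\underline V_{\mathcal C}$ and $\overline V_{\mathcal C}$. The *width* of $\mathcal C$ is $\|\overline V_{\mathcal C}-\underline V_{\mathcal C}\|$, which is at most $H$.

**Lemma 2.** The bounds can only tighten when $\mathcal C$ shrinks. There is a policy $\pi_{\mathcal C}$ with

$$
\underline V_{\mathcal C}\le V_M^{\pi_{\mathcal C}}\le V_M\le\overline V_{\mathcal C}\qquad\text{for all }M\in\mathcal C.
$$

If $\mathcal C$ has width at most $\Delta$, then $\|\mathcal T_{M'}V_M-V_M\|\le\Delta$ for all $M,M'\in\mathcal C$.

*Proof.* We use the minimax theorem: a continuous convex-concave function on a product of compact convex sets has a saddle point. Applied at each $x$, it gives $\pi_{\mathcal C}(\cdot|x)$ with $\mathcal T_M^{\pi_{\mathcal C}}\underline V_{\mathcal C}\ge\underline V_{\mathcal C}$ for all $M\in\mathcal C$. The first two claims now follow from (2). By monotonicity, both $V_M$ and $\mathcal T_{M'}V_M$ lie between $\underline V_{\mathcal C}$ and $\overline V_{\mathcal C}$, which proves the third. ∎

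Let $h^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ be the squared Hellinger distance. It is related to total variation by $h^2\le\mathrm{TV}\le\sqrt2\,h$. For an allocation $n\in\mathbb R_{\ge0}^{\mathcal Z}$, put $|n|=\sum_zn_z$ and

$$
D_n(M,M')=\sum_zn_z\,h^2(M_z,M'_z).
$$

The *verification cost* of $M$ at tolerance $\eta>0$ is

$$
N(M,\eta)=\min\big\{|n|:\ D_n(M,M')\ge1\ \text{ for all }M'\in\hat{\mathcal M}\text{ with }\|\mathcal T_{M'}V_M-V_M\|>\eta\big\}, \tag{3}
$$

and $N(\eta)=\sup_{M\in\hat{\mathcal M}}N(M,\eta)$. The allocation in (3) is chosen with full knowledge of $M$, and only has to separate $M$ from one alternative at a time.

For $0\le V\le H$ we have

$$
|\mathcal Q_{M'}V(z)-\mathcal Q_MV(z)|\le\sqrt2\,H\,h(M_z,M'_z). \tag{4}
$$

Hence $n_z=2H^2/\eta^2$ is feasible, the minimum is attained, and $N(\eta)\le2|\mathcal Z|H^2/\eta^2$. A two-point argument shows that no algorithm avoids this cost.

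**Proposition 3.** Suppose that, under every model in $\hat{\mathcal M}$, an algorithm estimates the optimal value function within $\varepsilon$ with probability at least $3/4$. Then under each $M\in\hat{\mathcal M}$ its expected number of samples is at least $N(M,4\varepsilon)/200$.

*Proof.* Let $n_z$ be the expected number of samples of $z$ under $M$. We may assume that it is finite. Fix $M'$ with $\|\mathcal T_{M'}V_M-V_M\|>4\varepsilon$. By contraction,

$$
\|\mathcal T_{M'}V_M-V_M\|\le2\|V_{M'}-V_M\|, \tag{5}
$$

so no estimate is within $\varepsilon$ of both value functions.

For the samples $(z_t,y_t)$, put $d_t=h^2(M_{z_t},M'_{z_t})$, $D=\sum_td_t$, and

$$
L_t=\prod_{k\le t}\sqrt{M'_{z_k}(y_k)/M_{z_k}(y_k)}.
$$

Let $\sigma$ be the first time at which the algorithm halts, or at which its next sample would bring $\sum_k d_k$ above $1/32$. Under $M$, the process $L_t/\prod_{k\le t}(1-d_k)$ stopped at $\sigma$ is a martingale. Its denominator is at least $31/32$ and $\mathbb E_ML_{t\wedge\sigma}^2\le1$, so it is uniformly integrable. Thus $\mathbb E_ML_\sigma\ge31/32$ and $\mathbb E_M(1-L_\sigma)^2\le1/16$.

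Let $A$ be the event that the algorithm halts with $D\le1/32$ and with an estimate within $\varepsilon$ of $V_M$. Then $\mathbb E_M[L_\sigma^2\mathbf 1_A]\le\mathbb P_{M'}(A)\le1/4$. The triangle inequality in $L^2$ gives $\sqrt{\mathbb P_M(A)}\le\frac12+\frac14$. Hence $\mathbb P_M(D>1/32)\ge\frac34-\frac9{16}$, and $D_n(M,M')=\mathbb E_MD\ge3/512$. So $200n$ is feasible in (3). ∎

### B. Exploration Strategy

Fix a nonempty compact convex set $\mathcal C\subseteq\hat{\mathcal M}$ of width at most $\Delta$, and a tolerance $\eta$. The agent explores by choosing a guess $\bar M\in\mathcal C$ and taking one sample from the allocation that would verify it.

For $V=V_{\bar M}$, the Bellman equation can fail in two ways. An action can be worth more than $V(x)$, or all actions can be worth less. We index these failures by $I=\mathcal Z\sqcup\mathcal X$, put $K=|I|$, and define, for a policy $\pi$, the residuals

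$$
R_{(x,u)}(M)=\mathcal Q_MV(x,u)-V(x),\qquad R_x(M)=V(x)-\mathcal T_M^\pi V(x). \tag{6}
$$

They are affine in $M$. We write $\mathbb E_{\lambda,M}$ for expectation over $z\sim\lambda$ and $y\sim M_z$.

**Lemma 4.** Let $\bar M\in\mathcal C$ and $c=1/\max\{1,N(\bar M,\eta)\}$. There are a policy $\pi$, a distribution $\lambda$ on $\mathcal Z$, and tests $\phi_i:\mathcal Z\times\mathcal Y\to[\frac14,4]$ such that, for all $i\in I$ and $M\in\mathcal C$,

$$
\mathbb E_{\lambda,\bar M}[\phi_i]=1,\qquad \mathbb E_{\lambda,M}[1/\phi_i]\le\exp\Big(-\frac c\Delta\big(R_i(M)-\eta\big)\Big). \tag{7}
$$

We call $(V,\pi,\lambda,c,\phi)$ a *probe* at $\bar M$.

*Proof.* Take an optimal $n$ in (3), enlarge it if needed so that $|n|=1/c$, and put $\lambda=cn$. By Lemma 2 and (3), every $M\in\mathcal C$ satisfies

$$
\frac c\Delta\big(\|\mathcal T_MV-V\|-\eta\big)\le D_\lambda(\bar M,M). \tag{8}
$$

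Indeed, if the left side is positive, then it is at most $c$ while the right side is at least $c$.

For numbers $p,q\ge0$,

$$
\min_{s\in[1/2,2]}(ps+q/s)-p-q\le-\tfrac12(\sqrt p-\sqrt q)^2. \tag{9}
$$

If $q\ge4p$, take $s=2$ and use $\sqrt{pq}\ge2p$. The case $p\ge4q$ is symmetric. Otherwise take $s=\sqrt{q/p}$.

Fix $i$. For $s:\mathcal Z\times\mathcal Y\to[\frac12,2]$ and $M\in\mathcal C$, consider

$$
F=\frac c\Delta\big(R_i(M)-\eta\big)+\mathbb E_{\lambda,\bar M}[s]+\mathbb E_{\lambda,M}[1/s]-2.
$$

If $i$ is a state $x$, we minimize over $\pi(\cdot|x)$ as well as $s$, noting that $\min_\pi R_x(M)=V(x)-\mathcal T_MV(x)$. If $i=(x,u)$, then $R_i(M)\le\mathcal T_MV(x)-V(x)$. In both cases, (8) and (9) show that $\min F\le0$ for each fixed $M$.

The function $F$ is convex in $(s,\pi(\cdot|x))$ and affine in $M$. By the minimax theorem, one choice gives $F\le0$ for all $M\in\mathcal C$. Different states involve different rows of $\pi$, so these choices define one policy.

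Put $a=\mathbb E_{\lambda,\bar M}[s]$ and $\phi_i=s/a$. With $b=\mathbb E_{\lambda,M}[1/s]$, we have $\mathbb E_{\lambda,M}[1/\phi_i]=ab\le e^{a+b-2}$, and $F\le0$ gives (7). ∎

By (7), a persistently large residual forces the running product of its test to grow. The next lemma lets the agent choose its guesses so that these products stay small, whichever model is true. The guesses need not be close to $M^*$.

**Lemma 5.** Let $w$ be a distribution on $I$ and let $\rho>0$. One can construct $m=\lceil32|\mathcal Z||\mathcal Y|/\rho^2\rceil$ probes such that a uniformly random one satisfies

$$
\mathbb E\Big[\sum_iw_i\,\mathbb E_{\lambda,M}[\phi_i]\Big]\le1+\rho\qquad\text{for all }M\in\mathcal C.
$$

*Proof.* We use online gradient ascent [19]. Start at any $M^1\in\mathcal C$. Given a probe at $M^k$, put

$$
G^k(z,y)=\lambda^k_z\sum_iw_i\phi^k_i(z,y),
$$

and let $M^{k+1}$ be the Euclidean projection of $M^k+\alpha G^k$ onto $\mathcal C$. Then $\langle G^k,M^k\rangle=1$ by (7), and $\|G^k\|_2^2\le16|\mathcal Y|$. Projection is nonexpansive, so for every $M\in\mathcal C$,

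$$
\|M^{k+1}-M\|_2^2\le\|M^k-M\|_2^2-2\alpha\big(\langle G^k,M\rangle-1\big)+16\alpha^2|\mathcal Y|.
$$

Sum over $k$, use $\|M^1-M\|_2^2\le2|\mathcal Z|$, and set $\alpha=\sqrt{|\mathcal Z|/(8m|\mathcal Y|)}$. This gives

$$
\frac1m\sum_k\langle G^k,M\rangle\le1+\sqrt{32|\mathcal Z||\mathcal Y|/m}\le1+\rho. \qquad\blacksquare
$$

The construction takes no samples. The dimension of the model set therefore affects only the computation.

### C. Shrinking the Model Set with Observed Data

Put

$$
\kappa=\lceil\log_2(H/\varepsilon)\rceil,\qquad J=\lceil2H\rceil,\qquad \delta'=\frac{\delta}{J\kappa},\qquad \Lambda=\ln\frac{4eK^2}{\delta'^2}.
$$

A *phase* on $(\mathcal C,\Delta,\eta)$ starts with $S_{0,i}=1$ for all $i\in I$. At step $t=1,2,\dots$ it does the following.

1. Draw a probe $(V_t,\pi_t,\lambda_t,c_t,\phi_t)$ from Lemma 5, with $w_i\propto S_{t-1,i}$ and $\rho_t=1/(t(t+1))$. Denote its residuals by $R_{t,i}$.
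2. Sample $z_t\sim\lambda_t$, observe $y_t$, and set $S_{t,i}=S_{t-1,i}\,\phi_{t,i}(z_t,y_t)$.

The phase ends at the first $T$ with $\sum_{t\le T}c_t\ge\Lambda\Delta/\eta$. In particular,

$$
T\le\big\lceil(\Lambda\Delta/\eta)\max\{1,N(\eta)\}\big\rceil. \tag{10}
$$

With $p_t=c_t/\sum_{k\le T}c_k$, the phase returns the compact convex set

$$
\mathcal C^+=\Big\{M\in\mathcal C:\ \sum_{t\le T}p_tR_{t,i}(M)\le2\eta\ \text{ for all }i\in I\Big\}. \tag{11}
$$

**Lemma 6.** If $M^*\in\mathcal C$, then $M^*\in\mathcal C^+$ with probability at least $1-\delta'$.

*Proof.* Let $A_{t,i}=\sum_{k\le t}c_k(R_{k,i}(M^*)-\eta)/\Delta$, and define

$$
\Phi_t=\sum_iS_{t,i},\qquad\Psi_t=\sum_ie^{A_{t,i}}/S_{t,i}.
$$

By Lemma 5, $\Phi_t/\prod_{k\le t}(1+\rho_k)$ is a supermartingale. By (7), so is $\Psi_t$. Since $\sum_k\rho_k=1$ and $T$ is a bounded stopping time, $\mathbb E\Phi_T\le eK$ and $\mathbb E\Psi_T\le K$.

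Markov's inequality, applied to each at level $\delta'/2$, gives $\Phi_T\Psi_T\le e^\Lambda$ with probability at least $1-\delta'$. On this event $A_{T,i}\le\Lambda$ for every $i$, because $e^{A_{T,i}}\le\Phi_T\Psi_T$. Hence

$$
\sum_tp_tR_{t,i}(M^*)\le\eta+\frac{\Lambda\Delta}{\sum_tc_t}\le2\eta. \qquad\blacksquare
$$

The residuals are small only on average, and the policies $\pi_t$ vary with $t$. The average of the $V_t$ can therefore be far from a solution of the Bellman equation. The next lemma is the central step: up to a small error, the new *optimistic* bound lies below the *pessimistic* backup of the old one.

**Lemma 7.** If $\mathcal C^+$ is nonempty, then

$$
\overline V_{\mathcal C^+}\le\underline{\mathcal T}_{\mathcal C^+}\overline V_{\mathcal C}+4H\eta. \tag{12}
$$

Consequently, if $\eta=\Delta/(16H^2)$, then $J$ successive phases produce a set that is empty or has width at most $\Delta/2$.

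*Proof.* Let $W=\sum_tp_tV_t$. Since $\mathcal Q_MV$ is affine in $V$, the constraints of (11) with $i\in\mathcal Z$ give $\overline{\mathcal T}_{\mathcal C^+}W\le W+2\eta$. By (2),

$$
\overline V_{\mathcal C^+}\le W+2H\eta.
$$

Each $V_t$ is the value function of a model in $\mathcal C$, so $V_t\le\overline V_{\mathcal C}$. The constraints with $i\in\mathcal X$ then give, for every $M\in\mathcal C^+$,

$$
W\le\sum_tp_t\mathcal T_M^{\pi_t}V_t+2\eta\le\mathcal T_M\overline V_{\mathcal C}+2\eta.
$$

Minimizing over $M$ at each state and combining the two displays proves (12).

Now let $\mathcal C=\mathcal C_0\supseteq\dots\supseteq\mathcal C_J\ne\emptyset$ be the successive sets. All have width at most $\Delta$. Since $\underline{\mathcal T}_{\mathcal C_j}\le\underline{\mathcal T}_{\mathcal C_J}$, inequality (12) yields

$$
0\le\overline V_{\mathcal C_j}-\underline V_{\mathcal C_J}
\le\underline{\mathcal T}_{\mathcal C_J}\overline V_{\mathcal C_{j-1}}-\underline{\mathcal T}_{\mathcal C_J}\underline V_{\mathcal C_J}+4H\eta
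\le\gamma\|\overline V_{\mathcal C_{j-1}}-\underline V_{\mathcal C_J}\|+4H\eta.
$$

Initially $\|\overline V_{\mathcal C_0}-\underline V_{\mathcal C_J}\|\le\Delta$. The width of $\mathcal C_J$ is thus at most

$$
\gamma^J\Delta+4H^2\eta\le e^{-2}\Delta+\Delta/4\le\Delta/2. \qquad\blacksquare
$$

Algorithm 1 repeats this halving.

> **Algorithm 1: Exploration by verification**
>
> 1. Set $\mathcal C\leftarrow\hat{\mathcal M}$.
> 2. For $\Delta=H,\ H/2,\ \dots,\ H/2^{\kappa-1}$, repeat $J$ times: run a phase on $(\mathcal C,\Delta,\Delta/(16H^2))$ and set $\mathcal C\leftarrow\mathcal C^+$. Stop with failure if $\mathcal C$ becomes empty.
> 3. Return $\underline V_{\mathcal C}$, $\overline V_{\mathcal C}$ and $\pi_{\mathcal C}$.

**Theorem 8.** Under Assumption 1,

$$
\frac{N(4\varepsilon)}{200}\;\le\;n^*(\varepsilon,\delta)\;\le\;51\,H^3\kappa\Lambda\,\max\Big\{1,\,N\Big(\frac\varepsilon{16H^2}\Big)\Big\}. \tag{13}
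$$

Algorithm 1 attains the upper bound. It solves a number of convex programs that is polynomial in $|\mathcal Z|$, $|\mathcal Y|$, $H$, $1/\varepsilon$ and $\ln(1/\delta)$.

*Proof.* The lower bound follows from Proposition 3.

By Lemma 7 and induction, the current set always has width at most the current $\Delta$. Unless the algorithm fails, the final set has width at most $H2^{-\kappa}\le\varepsilon$. By Lemma 6 and a union bound over the $J\kappa$ phases, $M^*$ is retained with probability at least $1-\delta$. Lemma 2 then gives (1).

Every $\Delta$ used exceeds $\varepsilon$, and $N$ is nonincreasing. By (10), each phase takes at most $17H^2\Lambda\max\{1,N(\varepsilon/(16H^2))\}$ samples. There are at most $3H\kappa$ phases, which proves the upper bound.

This sample count is polynomial by the bound following (4). Step $t$ of a phase needs $O(|\mathcal Z||\mathcal Y|t^4)$ probes and projections. A probe requires solving one MDP, the problem (3), and $K$ convex-concave saddle problems.

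Problem (3) is a convex program. Its alternatives are the union of the $K$ convex sets

$$
\{M':\mathcal Q_{M'}V(x,u)>V(x)+\eta\},\qquad\{M':\mathcal T_{M'}V(x)<V(x)-\eta\}.
$$

The infimum of $D_n$ over each set is concave in $n$ and is evaluated by convex minimization.

Finally, the returned bounds can be approximated to any accuracy by iterating their operators, which takes convex programs and converges geometrically. All sets involved are $\hat{\mathcal M}$ intersected with polynomially many half-spaces. ∎

The count treats convex programs as solved exactly.

Combining the two sides of (13) compares Algorithm 1 with every competitor, including those designed for one particular model set. It uses at most

$$
O(H^3\kappa\Lambda)\,\max\big\{1,\ n^*\big(\varepsilon/(64H^2),\,1/4\big)\big\}
$$

samples. It also adapts to the true model. While $M^*$ is retained, every guess at width $\Delta$ satisfies $\|V_{\bar M}-V_{M^*}\|\le\Delta$, so only the verification costs of such models are paid.

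## IV. SPECIFIC MODEL SETS

### A. Bounded-Parameter MDPs

Let $\hat{\mathcal M}=\prod_z\mathcal P_z$ with each $\mathcal P_z$ compact and convex. In a BMDP, $\mathcal P_z$ is a box intersected with the simplex. Fix $M\in\hat{\mathcal M}$ and $\eta$. For $z=(x,u)$, define

$$
b_z(q)=\sum_yq(y)\big[g(z,y)+\gamma V_M(x'(y))\big]-V_M(x),
$$

$$
n_z^\pm=\sup\big\{1/h^2(M_z,q):\ q\in\mathcal P_z,\ \pm b_z(q)>\eta\big\},
$$

with $\sup\emptyset=0$ and $1/0=\infty$.

**Proposition 9.** Let $\Sigma=\sum_zn_z^++\sum_x\min_un^-_{(x,u)}$. Then $\Sigma/2\le N(M,\eta)\le\Sigma$.

*Proof.* Allocate $n_z^+$ to each $z$, and at each state add $n^-_{(x,u)}$ for a minimizing action $u$. An alternative $M'$ has $b_z(M'_z)>\eta$ for some $z$, or has $b_z(M'_z)<-\eta$ for all actions at some state. In either case $D_n(M,M')\ge1$. This proves the upper bound.

Conversely, let $n$ be feasible. Alternatives that change only $M_z$ show that $n_z\ge n_z^+$. If $\min_un^-_{(x,u)}>0$, alternatives that change only the actions at $x$ show that $\sum_un_{(x,u)}/n^-_{(x,u)}\ge1$. Hence $\sum_un_{(x,u)}\ge\min_un^-_{(x,u)}$. So $|n|$ is at least each of the two sums in $\Sigma$. ∎

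The formula shows what interval knowledge saves. An action removed by the pruning test of [1] has $n_z^+=0$. So does any action whose intervals are too narrow to lift its backup above $V_M(x)+\eta$. By (4), any other action has $n_z^+\le2H^2/(\mathrm{gap}_z+\eta)^2$, where $\mathrm{gap}_z=-b_z(M_z)$. No separation between the gaps is assumed.

### B. Shared Parameters

**Proposition 10.** Suppose that, for each $M\in\hat{\mathcal M}$, the vectors $\mathcal Q_{M'}V_M-\mathcal Q_MV_M$ with $M'\in\hat{\mathcal M}$ span a space of dimension at most $d$. Then $N(\eta)\le2dH^2/\eta^2$.

*Proof.* By the Kiefer–Wolfowitz theorem [20], a subspace of $\mathbb R^{\mathcal Z}$ of dimension at most $d$ admits a distribution $\lambda$ such that $\|f\|^2\le d\sum_z\lambda_zf(z)^2$ for all $f$ in the subspace. With (4), every alternative in (3) satisfies $\eta^2\le2dH^2D_\lambda(M,M')$. ∎

This covers mixtures of $d+1$ known models and kernels that are linear in $d$ known features. Enclosing such a family in intervals discards the coupling between pairs. Its convex hull keeps the coupling and lies inside every interval enclosure.

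### C. Continuous State and Action Spaces

Let $\mathcal X=[0,1]^a$ and $\mathcal U=[0,1]^b$. The reward $g(z)\in[0,1]$ is known, and the outcome is the next state. Let $\hat{\mathcal M}$ be a convex, uniformly closed set of transition densities $p(x'|z)$. Assume that $g$ and all densities are $L$-Lipschitz in the maximum norm, jointly in their arguments, with $L\ge1$.

Define $N$ by (3), with an infimum over finite measures $n$ on $\mathcal Z$. It is finite, because by (4) and the Lipschitz condition a large multiple of Lebesgue measure is feasible.

**Theorem 11.** Let $\bar N=\max\{1,N(\varepsilon/(64H^2))\}$. Then

$$
\frac{N(4\varepsilon)}{200}\le n^*(\varepsilon,\delta)\le O\Big(H^3\kappa\,(a+b)\,\bar N\,\ln\frac{2HL\bar N}{\varepsilon\delta}\Big).
$$

*Proof.* The proof of Proposition 3 applies unchanged, with densities in place of probabilities.

For the upper bound, partition both spaces into cubes of side $\zeta$, where $1/\zeta=\lceil192H^4L\bar N/\varepsilon\rceil$. Obtain $\tilde M$ from $M$ by moving $z$ to the center of its cell, in both the reward and the density, and averaging the density over each cell of next states. Then $\tilde M$ is a finite MDP, which can be sampled by querying centers and recording cells. The map $M\mapsto\tilde M$ is affine and continuous, and $\hat{\mathcal M}$ is compact by the Arzelà–Ascoli theorem. Its image therefore satisfies Assumption 1.

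Rewards and densities change by at most $L\zeta$. Hence backups of functions with values in $[0,H]$ change by at most $HL\zeta$. Optimal and policy values change by at most $H^2L\zeta$. The residual norm in (3) changes by at most $3H^2L\zeta\le\varepsilon/(64H^2)$.

Moreover, $h^2(M_z,\tilde M_z)\le L\zeta/2$, so the triangle inequality gives

$$
h^2(M_z,M'_z)\le2h^2(\tilde M_z,\tilde M'_z)+4L\zeta.
$$

Take $n$ feasible for $M$ at tolerance $\varepsilon/(64H^2)$, with $|n|\le2\bar N$. If $\tilde M'$ is an alternative to $\tilde M$ at tolerance $\varepsilon/(32H^2)$, then $M'$ is an alternative to $M$, and

$$
1\le2D_n(\tilde M,\tilde M')+8L\zeta\bar N\le2D_n(\tilde M,\tilde M')+\tfrac12.
$$

So the finite model set has verification cost at most $8\bar N$ at tolerance $\varepsilon/(32H^2)$. Run Algorithm 1 on it with accuracy $\varepsilon/2$, and widen each returned bound by $\varepsilon/4$. This gives (1), and $K\le2\zeta^{-(a+b)}$ gives the sample count. ∎

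The computation grows exponentially with $a+b$. The number of samples, beyond the verification cost, grows only linearly.

## V. EXAMPLES

The following examples show where learning stops being comparable to verification.

### A. A Nonconvex Model Set

**Proposition 12.** There is a nonconvex model set with one state and $m$ actions such that $N(\eta)\le1$ for all $\eta$, while $n^*(\varepsilon,1/4)\ge m/2$ for $\varepsilon<H/4$.

*Proof.* In model $(j,r)$, with $r\in\{\frac12,1\}$, action $j$ always pays $r$ and all other actions pay $0$. One sample of $j$ separates this model from every other. Now draw $(j,r)$ uniformly. An algorithm with $B$ samples finds $j$ with probability at most $B/m$, and otherwise learns nothing about $r$. It succeeds with probability at most $\frac12+\frac B{2m}$. ∎

### B. A Quadratic Value Function

Let $m\ge4$, $\gamma\ge1/2$ and $\xi\in[-1,1]^m$. There is one action. From a state $o$, the system moves without reward to state $(j,\sigma)\in\{1,\dots,m\}\times\{\pm1\}$ with probability $(1+\sigma\xi_j)/(2m)$. These are the paired perturbations used in uniformity testing [21]. State $(j,\sigma)$ pays a Bernoulli reward with mean $\frac12+\sigma\xi_j/m$ and returns to $o$. The models form a convex set.

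With $q(\xi)=\|\xi\|_2^2/m$, a direct calculation gives

$$
V_\xi(o)=V_0(o)+\beta\,q(\xi),\qquad\beta=\frac{\gamma}{(1-\gamma^2)m}\in\Big[\frac H{3m},\frac H{2m}\Big].
$$

We say that an allocation *separates* two models if $D_n\ge1$.

**Proposition 13.** In this model set the following hold.

1. For every $s\ge1$, an allocation of $32s^2$ separates any two models whose values at $o$ differ by at least $\beta/s$. Yet estimating $V_\xi(o)$ to any accuracy below $\beta/2$, with probability $3/4$, takes more than $\sqrt m/2$ samples.
2. For $\varepsilon=H/(7m)$, an allocation of $32H^2$ separates any two models whose value functions differ by more than $21\varepsilon/H$. In particular, $N(42\varepsilon/H)\le32H^2$. Yet $n^*(\varepsilon,1/4)>\sqrt m/2$.

*Proof.* For the outcome distributions at $o$,

$$
|q(\xi)-q(\xi')|\le\tfrac2m\|\xi-\xi'\|_1=4\,\mathrm{TV}\le\sqrt{32}\,h.
$$

So $32s^2$ samples at $o$ separate any two models with $|q(\xi)-q(\xi')|\ge1/s$. This proves the first separation claim.

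Next, $\|V_\xi-V_{\xi'}\|\le2/m+\beta|q(\xi)-q(\xi')|$. A difference above $3/m=21\varepsilon/H$ therefore forces $|q(\xi)-q(\xi')|\ge1/H$. This proves the second separation claim, and (5) gives the bound on $N$.

For both lower bounds, compare $\xi=0$ with $\xi$ uniform on $\{\pm1\}^m$. Their values at $o$ differ by $\beta$, and $\varepsilon<\beta/2$. Suppose that at most $B\le\sqrt m/2$ samples are taken. Replacing the Bernoulli rewards by fair coins changes the law of the observations by at most $B/m$ in total variation. After this replacement, the two cases can be coupled until an index $j$ repeats among the samples from $o$. This has probability at most $B^2/(2m)$. The total variation is thus at most $3/8$, whereas success probability $3/4$ in both cases requires at least $1/2$. ∎

Part 1 shows that Theorem 8 has no analogue for the value at a single state.

The same failure occurs when only a policy is required. Add a state with two unrewarded actions, one leading to $o$ and one to an absorbing state of known value $V_0(o)+\beta/2$. A $\gamma\beta/5$-optimal policy distinguishes $q=0$ from $q=1$, so finding one takes more than $\sqrt m/2$ samples. But two models with no common $\gamma\beta/s$-optimal policy have $|q(\xi)-q(\xi')|>1/s$, so $32s^2$ samples separate them.

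Part 2 shows that the tolerance in (13) must be smaller than $\varepsilon$ by a factor of order at least $H$. With one action, this order is exact. In that case (11) gives $\|\mathcal T_MW-W\|\le2\eta$ on $\mathcal C^+$, so a single phase with $\eta=\Delta/(8H)$ halves the width.

## VI. CONCLUSIONS AND FUTURE WORK

For every convex model set, the number of samples needed to close the value bounds is governed by the cost of verifying a correct guess. An algorithm built on optimistic and pessimistic bounds attains this cost up to horizon and logarithmic factors. The result extends to continuous spaces with an additional factor of the dimension.

The horizon dependence is not sharp. Without prior knowledge, (13) gives $\tilde O(|\mathcal Z|H^9/\varepsilon^2)$, whereas the optimal exponent is three [3]. With several actions, the necessary loss in accuracy lies between $H$ and $H^2$, and we have not determined it. It also remains to find a faster implementation, and to treat agents that must reach states along a trajectory.
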